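\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tH}{\tilde H}
\newcommand{\tI}{\tilde I}

\begin{document}

\title{Symmetric Private Information Retrieval For Jointly MDS Coded Linear Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In symmetric private information retrieval (SPIR), a user obtains one of $K$ files from $N$ non-colluding nodes, hides its index from every node, and learns nothing about the other files. For files encoded separately by an $(N,M)$-MDS code, Wang and Skoglund achieved the rate $1-\frac MN$, and the best possible improvement is exponentially small in $K$. In this paper, the MDS code is any linear code on the whole database, over a large enough field, with $2\le M<N$. It is shown that the best improvement is then of order $\frac1K$. For $K>M$, Reed--Solomon codes with a suitable placement of the files achieve $1-\frac MN+\frac{M-1}{NK}$. No retrieval scheme exceeds $1-\frac MN+\frac{M}{NK}$, and for fixed $N$ and $M$ no linear retrieval scheme exceeds $1-\frac MN+\frac{M-1}{(N-1)K}+O(K^{-4/3})$. For $2\le K\le M$, the capacity is exactly $1-\frac MN+\frac{M}{NK}$ when the nodes share at least $\frac{M(K-1)}{(N-M)K+M}$ random symbols per file symbol, and it is zero otherwise.
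\end{abstract}

\section{Introduction}
Private information retrieval (PIR) lets a user read a file from several storage nodes without disclosing which file is read~\cite{chor}. Symmetric PIR (SPIR) also protects the files that were not requested~\cite{gertner}. When the files are long, a scheme is judged by its rate, the number of file symbols obtained per downloaded symbol. For $N$ nodes that each hold the whole database, the SPIR capacity is $1-\frac1N$~\cite{sunjafar}.

Wang and Skoglund~\cite{ws} replaced replication by an $(N,M)$-MDS code. They achieved the rate $1-\frac MN$ with $\frac M{N-M}$ shared random symbols per file symbol, and gave converses for both quantities. Their storage model only asks that any $M$ nodes hold independent data and determine the database. Their converse, however, uses two further assumptions: each file is encoded separately, and the answers are independent of the shared randomness. Later, Wang, Sun and Skoglund~\cite{wss} showed that randomness known to all nodes does allow a higher rate, and found the capacity for separately encoded files. The gain is exponentially small in the number of files $K$. It cannot be larger, because even without database-privacy the capacity for separate encoding is $\frac{1-M/N}{1-(M/N)^K}$, as shown by Banawan and Ulukus~\cite{bu}.

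Encoding the files jointly has been studied for PIR without database-privacy. Sun and Tian~\cite{suntian} asked for which parameters it beats the capacity of~\cite{bu}, and found two families, both with $K\mid M$. The closest work to ours is by Xu, Shi, Lan and Fang~\cite{xu}. For $K\mid M$ and systematic codes in which each file occupies its own $M/K$ nodes, they prove the upper bound $1-\frac MN+\frac M{NK}$, and attain it when $N\le M+M/K$. They also give bounds for $M\equiv1\pmod K$. All these constructions have $K\le M$. For $K>M$, Guo, Zhou and Tian~\cite{gzt} give a scheme for $N=M+1$ and $M\mid K$. It saves download when a random query is empty, so its gain is again exponentially small in $K$.

In this work, the SPIR problem of~\cite{ws} is studied over all linear MDS codes, for $2\le M<N$ and large fields. We show that the gain over $1-\frac MN$ is of order $\frac1K$. For $K>M$, a Reed--Solomon construction gains $\frac{M-1}{NK}$. For fixed $N,M$ and large $K$, no linear retrieval scheme gains more than $\frac N{N-1}+o(1)$ times this amount. For $2\le K\le M$, we find the capacity and the least amount of shared randomness exactly, with no condition on divisibility, on the placement of files, or on the linearity of retrieval.

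\section{Model}
\subsection{Notations}
We write $[a:b]=\{a,\dots,b\}$, $X_T=(X_n)_{n\in T}$ and $t_+=\max(t,0)$. The coefficient of $x^i$ in $f$ is $[x^i]f$. Entropies are taken to base $q$. Constants hidden in $O(\cdot)$ depend only on $N$ and $M$.

\subsection{Problem Description}
\noindent{\bf Database:}
The files $W_1,\dots,W_K$, $K\ge2$, are independent and uniform on $\Fq^L$.

\noindent{\bf Storage:}
Node $n\in[1:N]$ stores a vector $D_n$ of $KL/M$ linear combinations of the $KL$ database symbols, and any $M$ of these vectors determine the database. We call this a linear $(N,M)$-MDS code, and assume $2\le M<N$. A stored symbol may involve several files.

\noindent{\bf User queries:}
To retrieve $W_k$, the user follows the protocol and sends $Q_n^k$ to node $n$. Let $\cQ$ collect the queries for all $n$ and $k$, with the random choices behind them. It is independent of the files.

\noindent{\bf Node answers:}
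All nodes know a random variable $S$ that is independent of the files and of $\cQ$. The answer $A_n^k$ is a function of $(Q_n^k,D_n,S)$. The scheme is \emph{linear} if $A_n^k$ is a matrix determined by $Q_n^k$, times $D_n$, plus a function of $(Q_n^k,S)$.

\noindent{\bf SPIR:}
The file $W_k$ must be a function of $(A^k_{[1:N]},\cQ)$, and the two constraints of~\cite{ws} must hold.
\begin{itemize}
\item \emph{User-privacy:} for each $n$, the law of $Q_n^k$ does not depend on $k$.
\item \emph{Database-privacy:} $I(W_{\bar k};A^k_{[1:N]},\cQ)=0$, where $W_{\bar k}$ denotes the files other than $W_k$.
\end{itemize}

\begin{definition}[Rate and Secrecy Rate]
A scheme has rate $R=L/\sum_nH(A_n^k)$ and secrecy rate $H(S)/L$.
\end{definition}

\begin{definition}[Capacity]
$C(\rho)$ is the supremum of $R$ over all $q$, all $L$, all linear $(N,M)$-MDS codes and all SPIR schemes with secrecy rate at most $\rho$. It is zero if no such scheme exists. $C_{\rm lin}(\rho)$ is the same supremum over linear schemes.
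\end{definition}

\section{Main Result}
Define
\[
\rho^*=\frac{M(K-1)}{(N-M)K+M},\quad \rho'=\frac{M(K-1)+1}{(N-M)K+M-1}.
\]
Both are smaller than $\frac M{N-M}$.

\begin{theorem}\label{thm:many}
Let $2\le M<N$ and $K>M$. For linear MDS storage, $C(\rho)=0$ if $\rho<\rho^*$. If $\rho\ge\rho'$, then
\[
1-\frac MN+\frac{M-1}{NK}\le C_{\rm lin}(\rho)\le C(\rho)\le 1-\frac MN+\frac M{NK}.
\]
Moreover, for every $\rho$,
\[
C_{\rm lin}(\rho)\le 1-\frac MN+\frac{M-1}{(N-1)K}+O(K^{-4/3}).
\]
\end{theorem}

\begin{theorem}\label{thm:few}
Let $2\le K\le M<N$. For linear MDS storage,
\[
C(\rho)=C_{\rm lin}(\rho)=\begin{cases}1-\frac MN+\frac M{NK},&\text{if }\rho\ge\rho^*,\\0,&\text{otherwise.}\end{cases}
\]
\end{theorem}

\textit{Remark:}
The upper bounds on the rate do not use database-privacy. Hence for $2\le K\le M$, PIR and SPIR have the same capacity over linear MDS codes. Since $\frac{M-1}{N-1}<\frac MN$, linear schemes cannot reach the formula of Theorem~\ref{thm:few} once $K$ is large.

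\textit{Remark:}
Our SPIR rates exceed the PIR capacity of~\cite{bu} for all $K\ge2$ and $2\le M<N$ except $(N,M,K)=(3,2,3)$. This answers the question of~\cite{suntian} for all these triples but one. Indeed, that capacity equals $1-\frac MN+\frac M{NK\kappa}$, where $\kappa=\frac1K\sum_{i=0}^{K-1}(N/M)^i>1$, which settles $K\le M$. For $K>M$ we need $\kappa>\frac M{M-1}$. Bernoulli's inequality gives $\kappa>1+\frac{K-1}{2M}\ge\frac32$, which suffices for $M\ge3$. For $M=2$, $\kappa$ increases with $N$ and $K$, and it exceeds $2$ at $(N,K)=(4,3)$ and $(3,4)$.

\section{Converse}
We first bound the rate and the secrecy rate of arbitrary schemes (Theorems~\ref{thm:rate} and~\ref{thm:secrecy}). We then sharpen the rate bound for linear schemes (Theorem~\ref{thm:linear}).

Let $E$ be the space of linear forms on the database. We identify a subspace $U\subseteq E$ with the random values of its forms, so that $H(U)=\dim U$. File $k$ is a subspace $E_k$, and $E=\bigoplus_kE_k$. The data of node $n$ is a subspace, also denoted by $D_n$, and $E=\bigoplus_{n\in T}D_n$ whenever $|T|=M$. Write $\tH$ and $\tI$ for entropy and mutual information conditioned on $(\cQ,S)$, and put
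\[
h_n(U)=\tH(A_n^k\mid U).
\]
By user-privacy, $h_n$ does not depend on $k$. It is nonincreasing, and $h_n(D_n)=0$. Since $h_n(U)+\dim U=\tH(A_n^k,U)$, we also have
\begin{equation}\label{eq:sub}
h_n(U)+h_n(U')\ge h_n(U+U')+h_n(U\cap U').
\end{equation}

We reveal the stored data greedily, in the manner of a Harder--Narasimhan filtration~\cite{hn}. Start from $U_n^0=0$ for all $n$. At step $i$, choose a node $n=n_i$ and a subspace $U$ with $U_n^{i-1}\subsetneq U\subseteq D_n$ that maximize
\[
\frac{h_n(U_n^{i-1})-h_n(U)}{\dim U-\dim U_n^{i-1}}.
\]
Call the maximum $\lambda_i$ and its denominator $x_i$. Set $U_n^i=U$ and leave the other nodes unchanged. Stop when $h_n(U_n^i)=0$ for all $n$, so that every $\lambda_i$ is positive. Let $F_T^i=\sum_{n\in T}U_n^i$ and $F^i=F^i_{[1:N]}$.

\begin{lemma}\label{lem:chain}
The sequence $\lambda_i$ is nonincreasing. For all $k$, all $T\subseteq[1:N]$ and all subspaces $Z\subseteq E$,
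\[
\tH(A_T^k\mid Z)\ge\sum_i\lambda_i\big[\dim(Z+F_T^i)-\dim(Z+F_T^{i-1})\big].
\]
\end{lemma}
\noindent{\it Proof:}
If $n_{i+1}\ne n_i$, the choice made at step $i+1$ was available at step $i$. If $n_{i+1}=n_i$, the two steps together were available, with a ratio that is a weighted mean of $\lambda_i$ and $\lambda_{i+1}$. In both cases $\lambda_{i+1}\le\lambda_i$.

Consider a step with $n=n_i\in T$, and let $B=Z+F_T^{i-1}$. Then
\begin{align*}
\tH(A_T^k|B)-\tH(A_T^k|B+U_n^i)&\ge\tI(A_n^k;U_n^i\mid B)\\
&\stackrel{(a)}\ge h_n(B\cap U_n^i)-h_n(U_n^i)\\
&\stackrel{(b)}\ge\lambda_i\dim\big((B+U_n^i)/B\big).
\end{align*}
Here $(a)$ is~\eqref{eq:sub}. Step $(b)$ holds because the ratio from $U_n^{i-1}$ to $U_n^i$ equals $\lambda_i$, while the ratio from $U_n^{i-1}$ to the intermediate space $B\cap U_n^i$ is at most $\lambda_i$. Summing over the steps gives the claim. \hfill$\Box$

Let $e_i$ and $y_i$ be the increments at step $i$ of $\dim(F^i\cap E_k)$ and $\dim(F^i+E_k)$, averaged over $k$. Define
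\[
\Gamma=\frac1K\sum_k\tH(A^k_{[1:N]}\mid W_k),\qquad\lambda=\frac M{(N-M)K}.
\]
Since $W_k$ can be decoded,
\begin{equation}\label{eq:down}
\sum_nh_n(0)\ge L+\Gamma.
\end{equation}

\begin{lemma}\label{lem:count}
We have $\sum_ie_i=L$, $\Gamma\ge\sum_i\lambda_iy_i$, and
\begin{equation}\label{eq:harm}
\sum_ie_i/\lambda_i\le L/\lambda+L.
\end{equation}
Moreover, $\sum_{i\le j}y_i\ge\frac12\dim F^j$ for all $j$, and for every nondecreasing $\phi\ge0$,
\begin{equation}\label{eq:abel}
\sum_i\phi(\lambda_i)y_i\ge(K-1)\sum_i\phi(\lambda_i)e_i.
\end{equation}
\end{lemma}
\noindent{\it Proof:}
Given $(\cQ,S)$, the last space $F^i$ determines all answers and hence all files, so it equals $E$. Thus $\sum e_i=L$ and $\sum y_i=(K-1)L$. The bound on $\Gamma$ is Lemma~\ref{lem:chain} with $Z=E_k$. For each step $j$ and each $k$,
\begin{align*}
\sum_{i\ge j}\lambda_ix_i&=\sum_nh_n(U_n^{j-1})\ge\tH(A^k_{[1:N]}\mid F^{j-1})\\
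&=H(W_k\mid F^{j-1})+\tH(A^k_{[1:N]}\mid F^{j-1}+E_k).
\end{align*}
By Lemma~\ref{lem:chain}, the average of the last line over $k$ is at least $\sum_{i\ge j}(e_i+\lambda_iy_i)$. Multiply by $1/\lambda_j-1/\lambda_{j-1}\ge0$, with $1/\lambda_0=0$, and sum over $j$. This gives $\sum x_i\ge\sum e_i/\lambda_i+(K-1)L$. Since $\sum x_i\le NKL/M$, we obtain~\eqref{eq:harm}.

The files are independent, so $K\sum_{i\le j}e_i\le\dim F^j$. Also $\sum_{i\le j}(e_i+y_i)=\dim F^j$. Hence $\sum_{i\le j}y_i$ is at least $\frac12\dim F^j$ and at least $(K-1)\sum_{i\le j}e_i$. Summation by parts gives~\eqref{eq:abel}. \hfill$\Box$

\begin{theorem}\label{thm:rate}
For a linear $(N,M)$-MDS code, every scheme with user-privacy has $\Gamma\ge\rho^*L$ and $R\le1-\frac MN+\frac M{NK}$.
\end{theorem}
\noindent{\it Proof:}
By Lemma~\ref{lem:count} and the Cauchy--Schwarz inequality,
\[
\Gamma\ge(K-1)\sum_i\lambda_ie_i\ge\frac{(K-1)L^2}{\sum_ie_i/\lambda_i}\ge\frac{(K-1)L}{1/\lambda+1}=\rho^*L.
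\]
As $H(A_n^k)\ge h_n(0)$, inequality~\eqref{eq:down} gives $R\le1/(1+\rho^*)$, which is the stated bound. \hfill$\Box$

\begin{theorem}\label{thm:secrecy}
For a linear $(N,M)$-MDS code, every SPIR scheme has $H(S)\ge\rho^*L$.
\end{theorem}
\noindent{\it Proof:}
The file $W_k$ is a function of $(A^k_{[1:N]},\cQ)$. Database-privacy therefore gives $I(W_{\bar k};A^k_{[1:N]}\mid W_k,\cQ)=0$. Hence
\begin{align*}
H(S)&\ge H(A^k_{[1:N]}\mid W_{[1:K]},\cQ)\\
&=H(A^k_{[1:N]}\mid W_k,\cQ)\ge\tH(A^k_{[1:N]}\mid W_k).
\end{align*}
Average over $k$ and apply Theorem~\ref{thm:rate}. \hfill$\Box$

So far only the total storage size has been used. The rest of this section uses the MDS property. The next lemma says that the answers of a good scheme are spread almost evenly over the stored data.

\begin{lemma}\label{lem:even}
Suppose $\sum_nh_n(0)\le\frac N{N-M}L$. Let $0<\delta\le1$ and $|T|\le M$, and let $Z_1,\dots,Z_K\subseteq E$ be linearly independent subspaces, possibly zero. Then
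\[
\sum_k\tI(A_T^k;Z_k)\le(1+\delta)\lambda\sum_k\dim Z_k+O\Big(\frac L{\delta K}\Big).
\]
\end{lemma}
\noindent{\it Proof:}
Let $\mu=(1+\delta)\lambda$, $w_i=(\lambda_i-\mu)_+$ and $\phi(t)=t-\frac\delta2(t-\mu)_+$. For $t\ge\mu$ we have $(t-\lambda)/t\ge\delta/2$, so $\phi(t)\ge2\lambda-\lambda^2/t$ for all $t>0$. By~\eqref{eq:down} and Lemma~\ref{lem:count},
\begin{align*}
K\lambda L\ge\Gamma&\ge\frac\delta2\sum_iw_iy_i+(K-1)\sum_i\phi(\lambda_i)e_i\\
&\ge\frac\delta2\sum_iw_iy_i+(K-1)\lambda(1-\lambda)L.
\end{align*}
Thus $\sum w_iy_i=O(L/(\delta K))$.

The spaces $D_n$, $n\in T$, are independent, so $\tH(A_T^k)\le\sum_i\lambda_i(\dim F_T^i-\dim F_T^{i-1})$. Subtracting Lemma~\ref{lem:chain} gives $\tI(A_T^k;Z_k)\le\sum_i\lambda_iz_{k,i}$, where $z_{k,i}\ge0$ is the increment of $\dim(Z_k\cap F_T^i)$. We have $\sum_{i\le j}\sum_kz_{k,i}\le\dim F^j\le2\sum_{i\le j}y_i$. Using $\lambda_i\le\mu+w_i$ and summing by parts, the left side of the lemma is at most $\mu\sum_k\dim Z_k+2\sum_iw_iy_i$. \hfill$\Box$

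\begin{theorem}\label{thm:linear}
For a linear $(N,M)$-MDS code, every linear scheme with user-privacy has
\[
R\le1-\frac MN+\frac{M-1}{(N-1)K}+O(K^{-4/3}).
\]
\end{theorem}
\noindent{\it Proof:}
Let $V_n^k\subseteq D_n$ be the random subspace spanned by the forms requested from node $n$, and let $V_T^k=\sum_{n\in T}V_n^k$. The law of $V_n^k$ does not depend on $k$. We have $E_k\subseteq V^k_{[1:N]}$ and $\tI(A_T^k;Z)=\Ex\dim(V_T^k\cap Z)$. The function $\Phi_n(Z)=\Ex\dim(V_n^k\cap Z)$ is nondecreasing, and it is supermodular by~\eqref{eq:sub}.

Replace the system by the direct sum of its copies under all permutations of the nodes and of the files. This preserves the hypotheses and the ratio $L/\sum_nh_n(0)\ge R$. It makes the following quantities independent of $n$, $k$ and the $M$-set $T$:
\begin{gather*}
d=\Ex\dim V_n^k,\qquad\gamma=\Ex\dim(V_T^k\cap E_k),\\
\epsilon=\Ex\dim\big(V^k_{[1:N]}/(V_T^k+E_k)\big),\quad\tau=Nd-\Ex\dim V^k_{[1:N]}.
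\end{gather*}
Counting dimensions gives
\begin{equation}\label{eq:budget}
(N-M)d=L-\gamma+\epsilon+\tau.
\end{equation}
Since $R\le L/(Nd)$, we may assume that $(N-M)d\le L$ and that $K$ is large. Lemma~\ref{lem:even} with $Z_k=E_k$ gives $\gamma=O(L/K)$. Hence $\epsilon+\tau=O(L/K)$ by~\eqref{eq:budget}. It remains to bound $\gamma$ precisely.

Put $m=\lfloor K^{2/3}\rfloor$, $\delta=K^{-1/3}$, $E_J=E_1+\dots+E_m$ and $\eta=\delta mL/K$. Both $L/(\delta K)$ and $m^2L/K^2$ are $O(\eta)$. For random subspaces, write $Z\subseteq_tZ'$ if $\Ex\dim((Z+Z')/Z')=O(t)$. This relation is transitive and is preserved by linear maps and by sums of boundedly many terms.

\emph{Step 1: Moving between nodes.}
For an $M$-set $T$, let $\pi_n^T$, $n\in T$, be the projections of $E=\bigoplus_{n\in T}D_n$. If $n'\notin T$, then $\pi_n^T$ maps $D_{n'}$ isomorphically onto $D_n$, by the MDS property. Call this isomorphism a \emph{transfer}. Its inverse is the transfer given by $(T\setminus\{n\})\cup\{n'\}$. A \emph{path} is a composition of boundedly many transfers. Applying $\pi_n^T$ to $V_{n'}^k\subseteq_{L/K}V_T^k+E_k$ gives
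\begin{equation}\label{eq:transfer}
\pi_n^TV_{n'}^k\subseteq_{L/K}V_n^k+\pi_n^TE_k.
\end{equation}
Iterate this with $k=1$. For each path $\psi$ from $D_n$ to itself, we obtain a fixed subspace $R_\psi$ of dimension $O(L)$ such that
\begin{equation}\label{eq:loop}
\psi V_n^k\subseteq_{L/K}V_n^k+R_\psi.
\end{equation}
This involves only the law of $V_n^k$, so it holds for every $k$ with the same $R_\psi$.

\emph{Step 2: One query shared by $m$ retrievals.}
Draw a query for node $1$, with subspace $V_1$. For each $j\in[1:m]$, complete it to queries for $W_j$ by drawing from the conditional law. User-privacy makes this possible. Let $G_n=\sum_{j\le m}V_n^j$ for $n\ge2$. Summing~\eqref{eq:loop} over $j$ gives $\psi G_n\subseteq_LG_n$ for each path from $D_n$ to itself. Hence, for any two paths from $D_n$ with the same endpoint,
\begin{equation}\label{eq:paths}
\psi G_n\subseteq_L\psi'G_n.
\end{equation}
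Set $Y_\emptyset=0$, and for nonempty $\cN\subseteq[2:N]$ set
\[
Y_\cN=V_1+\sum_{n\in\cN}\ \sum_{\text{transfers }\psi:D_n\to D_1}\psi G_n.
\]
Let $Y=Y_{[2:N]}$, so that $\Ex\dim Y=O(mL)$. For every $M$-set $T\ni1$, with complement $T^c$,
\begin{equation}\label{eq:sandwich}
\pi_1^TE_J\subseteq Y_{T^c}\subseteq_L\pi_1^TE_J.
\end{equation}
The first inclusion follows from $E_j\subseteq V^j_{[1:N]}$. The second follows from~\eqref{eq:transfer}, summed over $j$, and~\eqref{eq:paths}. Below, $\Phi_n$ always refers to a fresh query, independent of this draw.

\emph{Step 3: We claim that}
\begin{equation}\label{eq:deficit}
\Ex\big[\lambda\dim Y-\Phi_1(Y)\big]\ge\lambda mL/M-O(\eta).
\end{equation}
Let $T_0=[1:M]$ and $\overline Z=\sum_{n\in T_0}\pi_n^{T_0}Z\supseteq Z$. Call $Z$ \emph{split} if $\overline Z=Z$. Define $B=\overline{Z_0}$, where
\[
Z_0=Y+\sum_{T\not\ni1}\sum_{n\in T}\pi_n^T(Y+E_1).
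\]
The space $B$ contains $V_1$ and every $G_n$, so it contains $E_J$. Apart from $O(L)$ dimensions, each $\pi_n^{T_0}Z_0$ is a bounded sum of images of $Y$ under paths ending at $D_n$. By~\eqref{eq:paths},
\begin{equation}\label{eq:dimB}
\Ex\dim B\le M\,\Ex\dim Y+O(L).
\end{equation}

Now fix $Y$ and $B$. For $n>M$, choose $T$ with $n\in T$ and $1\notin T$. Let $\psi:D_1\to D_n$ be the corresponding transfer and $P=\pi_n^TE_1$. For fresh queries for $W_1$, relation~\eqref{eq:transfer} gives
\[
\psi(V_1^1\cap Y)\subseteq_{L/K}\big(V_n^1\cap(\psi Y+P)\big)+P.
\]
The left side meets $P$ in expected dimension at most $\Phi_1(\psi^{-1}P)$, which is $O(L/K)$ by Lemma~\ref{lem:even}. Count dimensions modulo $P$ and use $\psi Y+P\subseteq B$ to get
\begin{equation}\label{eq:phiB}
\Phi_n(B)\ge\Phi_1(Y)-O(L/K),\qquad n>M.
\end{equation}

For split $Z$, put $\Psi(Z)=\sum_{n\in T_0}\Phi_n(Z)=\Ex\dim(V_{T_0}^k\cap Z)$. Among the split spaces containing $B$, let $B'$ maximize $\Psi(B')-(4\lambda/\delta)\dim B'$. Comparing $B'$ with $B'+\overline{E_k}$ gives
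\[
\Psi(B'+\overline{E_k})\le\Psi(B')+O(\eta).
\]
Lemma~\ref{lem:even} gives $\Psi(B')\le2\lambda\dim B'+O(L/K)$. Comparing $B'$ with $B$ then gives $\dim B'\le(1+\delta)\dim B+O(L)$. For every $k$,
\begin{align*}
\sum_{n=1}^N\Phi_n(B')&\le\tau+\Ex\dim\big(B'\cap V^k_{[1:N]}\big)\\
&\le\tau+\epsilon+\Ex\dim\big(B'\cap(V_{T_0}^k+E_k)\big)\\
&\le\tau+\epsilon+\dim(B'\cap E_k)+\Psi(B'+\overline{E_k}).
\end{align*}
Since $B'\supseteq E_J$ and the files are independent, $\sum_{k>m}\dim(B'\cap E_k)\le\dim B'-mL$. Average over $k>m$, cancel $\Psi(B')$, and use~\eqref{eq:phiB}:
\[
(N-M)\Phi_1(Y)\le\frac{(1+\delta)\dim B-mL}{K-m}+O(\eta).
\]
Taking expectations and using~\eqref{eq:dimB} proves~\eqref{eq:deficit}.

\emph{Step 4: The bound on $\gamma$.}
Fix an $M$-set $T\ni1$. Let $P_j=\pi_1^T(E_1+\dots+E_j)$, with $P_0=0$, and let $Z_j=\{z\in E_j:\pi_1^Tz\in P_{j-1}\}$. Then $\sum_{j\le m}\dim Z_j=mL-\dim P_m$. Applying $\pi_1^T$ modulo $P_{j-1}$ to $V_T^j\cap E_j$ shows that
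\[
\gamma\le\Ex\dim(V_T^j\cap Z_j)+\Phi_1(P_j)-\Phi_1(P_{j-1}).
\]
Sum over $j\le m$, and apply Lemma~\ref{lem:even} and then~\eqref{eq:sandwich}:
\[
m\gamma\le\lambda mL-\Ex\big[\lambda\dim Y_{T^c}-\Phi_1(Y_{T^c})\big]+O(\eta).
\]
The set function $\cN\mapsto\lambda\dim Y_\cN-\Phi_1(Y_\cN)$ is submodular and vanishes at $\emptyset$. Its average over subsets of a given size is therefore concave in the size. In particular, its average over the $(N-M)$-subsets of $[2:N]$ is at least $\frac{N-M}{N-1}$ times its value at $[2:N]$. Averaging over $T$ and using~\eqref{eq:deficit},
\begin{align*}
\frac\gamma L&\le\lambda\Big(1-\frac{N-M}{M(N-1)}\Big)+O(K^{-4/3})\\
&=\frac{N(M-1)}{(N-M)(N-1)K}+O(K^{-4/3}).
\end{align*}
By~\eqref{eq:budget}, $R\le(1-\frac MN)(1-\gamma/L)^{-1}$, and the theorem follows. \hfill$\Box$

\section{Achievability}
We give one construction for $K>M$ and one for $K\le M$. They rest on the following ideas.
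\begin{itemize}
\item The user divides stored polynomials by linear factors. Desired symbols appear as residues and everything else stays polynomial, as in Reed--Solomon repair~\cite{gw} and cross-subspace alignment~\cite{csa}. The factors are hidden by additive noise as in~\cite{tgr}, or by random nonzero multipliers as in~\cite{kruglik}.
\item If the desired file occurs in every codeword that a query touches, the user can divide all of them. The interference then loses one degree, and the query yields $N-M+1$ symbols instead of $N-M$. For $K>M$, we place the files so that each query has this property for $M-1$ of the $K$ files.
\item The shared randomness masks exactly the space occupied by interference. That fully replicated randomness can raise the rate was first shown in~\cite{wss}.
\end{itemize}
The last idea is common to both cases.

\begin{lemma}\label{lem:mask}
Consider a scheme with user-privacy and no shared randomness, in which node $n$ returns a vector $X_n\in\Fq^d$ that is linear in $D_n$. Suppose that for each $k$ and each value of the queries there is a subspace $\cI\subseteq(\Fq^d)^N$ such that
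\begin{enumerate}
\item $X=(X_1,\dots,X_N)$ lies in $\cI$ if and only if $W_k=0$;
\item $\cI$ projects onto each of the $N$ factors $\Fq^d$.
\end{enumerate}
Then the same storage admits a linear SPIR scheme with rate at least $L/(Nd)$ and secrecy rate $Nd/L-1$.
\end{lemma}
\noindent{\it Proof:}
By 1), the coset $X+\cI$ is an injective linear function of $W_k$ alone. Hence $\dim\cI\le r$, where $r=Nd-L$. Let $S$ be uniform on $\Fq^r$. The user draws a uniformly random linear surjection $\Theta:\Fq^r\to\cI$ and appends its $n$th block $\Theta_n$ to the query for node $n$. The node answers $X_n+\Theta_nS$.

By 2), $\Theta_n$ has rank $d$. Its law is invariant under right multiplication by $GL_r(\Fq)$. Given the original queries, it is therefore uniform on the $d\times r$ matrices of rank $d$, and user-privacy is kept. Given the files and $\cQ$, the answers are uniform on $X+\cI$. They thus determine $W_k$ and reveal nothing else. \hfill$\Box$

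\medskip
\noindent{\bf Case 1} ($K>M$)

\noindent{\bf Database:}
Let $q\ge2N$, and fix distinct elements $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N$ of $\Fq$. Let $\mathcal J$ be the set of tuples $j=(j_1,\dots,j_M)$ of distinct file indices. For $j\in\mathcal J$ and $h\in[0:N-M]$, a \emph{stripe of type $(j,h)$} is a polynomial of degree less than $M$ whose value at $\beta_{i+h}$ is a symbol of $W_{j_i}$, for each $i\in[1:M]$. Every file symbol occurs in one stripe. For each $j\in\mathcal J$ we take the following stripes of type $(j,h)$:
\begin{itemize}
\item \emph{ordinary} stripes $f_{j,h,c}$, for $h\in[1:N-M]$ and $c\in[1:K-M+1]$;
\item \emph{pivot} stripes $p_{j,h,i}$, for $h\in[0:N-M]$ and $i\in[1:M-1]$.
\end{itemize}
We also write $p_{j,h,M}=-\sum_{i<M}p_{j,h,i}$. There are $(N-M)K+M-1$ stripes for each tuple, so
\[
L=\frac{M|\mathcal J|}K\big((N-M)K+M-1\big).
\]

\noindent{\bf Storage:}
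Node $n$ stores the value of every stripe at $\alpha_n$. This is a Reed--Solomon code, so it is $(N,M)$-MDS.

\noindent{\bf Queries:}
For $j\in\mathcal J$ and $i\in[1:M]$, let $\Lambda(j,i)$ be the set of the $K-M+1$ tuples in $\mathcal J$ that agree with $j$ outside position $i$. Order it by the entry at position $i$, and let $c=c(j,i)$ be the rank of $j$. For each pair $(j,i)$, node $n$ receives coefficients $v_h^n$, $u^n_{j',h}$ and returns the symbol
\[
\sum_{h=0}^{N-M}v_h^n\,p_{j,h,i}(\alpha_n)+\sum_{j'\in\Lambda(j,i)}\sum_{h=1}^{N-M}u^n_{j',h}\,f_{j',h,c}(\alpha_n).
\]
Thus $d=M|\mathcal J|$. To retrieve $W_k$, the user draws $v_h\in\Fq^*$ and $u_{j',h}\in\Fq$ uniformly and independently, afresh for each pair. There are two kinds of pairs.

(A) The index $k$ does not occur in $j$ outside position $i$. Then exactly one $j^*\in\Lambda(j,i)$ has $j^*_i=k$. The user sends
\[
v_h^n=v_h,\qquad u^n_{j',h}=u_{j',h}+\frac{\mathbf 1\{j'=j^*\}}{\alpha_n-\beta_{i+h}}.
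\]

(B) We have $k=j_l$ for some $l\ne i$. The user sends
\[
v_h^n=\frac{v_h}{\alpha_n-\beta_{l+h}},\qquad u^n_{j',h}=\frac{u_{j',h}}{\alpha_n-\beta_{l+h}}.
\]

In both cases a node sees independent coefficients, uniform on $\Fq^*$ and on $\Fq$ respectively. This proves user-privacy.

\noindent{\bf Answers:}
For a pair of kind (A), the $N$ answers are the values at $\alpha_1,\dots,\alpha_N$ of
\[
g(x)+\sum_{h=1}^{N-M}\frac{f_{j^*,h,c}(\beta_{i+h})}{x-\beta_{i+h}},\qquad\deg g<M.
\]
For a pair of kind (B), they are the values of
\[
g(x)+\sum_{h=0}^{N-M}\frac{r_h}{x-\beta_{l+h}},\qquad\deg g<M-1,
\]
where
\[
r_h=v_h\,p_{j,h,i}(\beta_{l+h})+\sum_{j'\in\Lambda(j,i)}u_{j',h}\,f_{j',h,c}(\beta_{l+h}),
\]
and the last sum is absent for $h=0$. After clearing denominators, both numerators have degree less than $N$. The answers therefore determine all the residues. Each residue is a linear function of $W_k$ alone. For kind (B), this holds because $j'_l=k$ for all $j'\in\Lambda(j,i)$.

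Conversely, the residues determine $W_k$. Take an ordinary symbol $f_{j^*,h,c}(\beta_{i+h})$ with $j^*_i=k$, and let $j$ have rank $c$ in $\Lambda(j^*,i)$. The pair $(j,i)$ is of kind (A) and has this symbol as a residue. So all ordinary symbols of $W_k$ are known. Next let $j_l=k$. For every $i\ne l$, the pair $(j,i)$ is of kind (B). Subtracting ordinary symbols from $r_h$ gives $p_{j,h,i}(\beta_{l+h})$. The value for $i=l$ follows because $\sum_{i=1}^Mp_{j,h,i}=0$.

Let $\cI$ be the direct sum, over all pairs, of the evaluations of polynomials of degree less than $M$ for kind (A) and less than $M-1$ for kind (B). The answers lie in $\cI$ exactly when all residues vanish, that is, when $W_k=0$. Since $M\ge2$, $\cI$ projects onto each node. Lemma~\ref{lem:mask} applies with
\[
\frac L{Nd}=1-\frac MN+\frac{M-1}{NK},\qquad\frac{Nd}L-1=\rho'.
\]
With Theorems~\ref{thm:rate}, \ref{thm:secrecy} and~\ref{thm:linear}, this proves Theorem~\ref{thm:many}.

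\medskip
\noindent{\bf Case 2} ($2\le K\le M$)

\noindent{\bf Database:}
Let $s=(N-M)K+M$, and take a large $q\equiv1\pmod s$. Throughout, $\zeta$ ranges over the $s$th roots of unity in $\Fq$. Fix distinct nonzero $b_1,\dots,b_K$, and distinct nonzero $\alpha_1,\dots,\alpha_N$ different from all $b_k\zeta^M$.

Let $\mathcal F_\zeta$ be the space of vectors $f=(f_1,\dots,f_M)$ of polynomials of degree at most $K$ such that
\[
f_1(0)=0,\qquad f_{a+1}(0)=\zeta^M[x^K]f_a\quad(1\le a<M).
\]
It has dimension $MK$. If each $f_a$ has $K$ distinct nonzero roots, then $f_1=0$, hence $f_2(0)=0$, hence $f_2=0$, and so on. In particular, the values of $f\in\mathcal F_\zeta$ at any $K$ distinct nonzero points can be prescribed freely and determine $f$. We represent the database by one $f^\zeta\in\mathcal F_\zeta$ for each $\zeta$, with
\[
W_k=\big(f^\zeta(b_k\zeta^M)\big)_\zeta,\qquad L=sM.
\]

\noindent{\bf Storage:}
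Node $n$ stores $P_nf^\zeta(\alpha_n)$ for all $\zeta$, where $P_n$ is a $K\times M$ matrix to be chosen. This is $sK=KL/M$ symbols.

For a given $M$-set $T$ and a given $\zeta$, the nodes in $T$ determine $f^\zeta$ exactly when a certain determinant in the entries of the $P_n$ is nonzero. This determinant is not the zero polynomial. Indeed, since $K\le M$, we can give the nodes in $T$ unit rows so that each coordinate is stored by $K$ different nodes, and the root argument above applies.

\noindent{\bf Queries:}
The user draws independent uniform $u_\zeta\in\Fq^*$ and sends node $n$ the coefficients $u^n_\zeta=u_\zeta/(\alpha_n-b_k\zeta^M)$. They are independent and uniform on $\Fq^*$, so user-privacy holds.

\noindent{\bf Answers:}
Node $n$ returns the $d=MK$ symbols
\[
\sum_\zeta\zeta^{M-1-i}\,u^n_\zeta\,P_nf^\zeta(\alpha_n),\qquad i\in[0:M-1].
\]
We show that, for a suitable choice of the $P_n$, zero answers force $W_k=0$. By rescaling $f^\zeta$, we may assume $u_\zeta=1$. The answers are then $b_k^{-1}P_nH_i(\alpha_n/b_k)$, where
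\[
H_i(x)=\sum_\zeta\frac{\zeta^{M-1-i}f^\zeta(b_kx)}{x-\zeta^M}.
\]
The tuples $H=(H_0,\dots,H_{M-1})$ form a vector space $\mathcal H_k$ that does not depend on the $P_n$. For $a\in[1:M]$, define
\begin{align*}
v_a(z)&=(z^s-1)\sum_{i=0}^{M-1}z^iH_{i,a}(z^M)\\
&=\sum_\zeta f_a^\zeta(b_kz^M)\sum_{t=0}^{s-1}\zeta^{-1-t}z^t.
\end{align*}
This is a polynomial of degree at most $NK+M-1$. All $v_a$ vanish if and only if $H=0$. In that case $W_k=0$, because $v_a(\zeta)=s\zeta^{-1}f_a^\zeta(b_k\zeta^M)$. Comparing coefficients and using the definition of $\mathcal F_\zeta$, for $0\le t<M$ and $a<M$ we get
\begin{equation}\label{eq:glue}
[z^t]v_1=0,\qquad[z^{NK+t}]v_a=b_k^K\,[z^t]v_{a+1}.
\end{equation}

It suffices to make the answer map injective on $\mathcal H_k$. We first do so for one special choice of the $P_n$. Let $\nu_a=\lfloor aNK/M\rfloor$. Number all $NK$ rows from $0$, give row $t$ to node $1+(t\bmod N)$, and let it be the $a$th unit vector if $\nu_{a-1}\le t<\nu_a$. Since $\nu_a-\nu_{a-1}\le N$, coordinate $a$ is stored by $\nu_a-\nu_{a-1}$ different nodes.

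Suppose the answers vanish. Then the functions $H_{i,a}$, $0\le i<M$, have $\nu_a-\nu_{a-1}$ common nonzero roots $\xi$, none equal to any $\zeta^M$. Hence $z^M-\xi$ divides $v_a$ for each such $\xi$. Fix $t\in[0:M-1]$. Write the terms of $z^{(a-1)NK}v_a(z)$ with exponent congruent to $t$ modulo $M$ as $z^tw_a(z^M)$. Each $\xi$ is then a root of $w_a$. The exponents of $w_a$ lie between $\nu_{a-1}+\epsilon_{a-1}$ and $\nu_a+\epsilon_a$, where
\[
\epsilon_a=\lceil(aNK-t)/M\rceil-\nu_a\in\{0,1\},\qquad\epsilon_0=\epsilon_M=0.
\]
By~\eqref{eq:glue}, the coefficient of $w_1$ at exponent $0$ vanishes. Also, the coefficients of $w_a$ and $w_{a+1}$ at the exponent $\nu_a+\epsilon_a$ vanish together.

For $1\le a<M$, draw an arrow from $a$ to $a+1$ if $\epsilon_a=0$, and from $a+1$ to $a$ otherwise. Suppose $w_{a'}=0$ for every $a'$ with an arrow into $a$. Then $w_a$ has its exponents in $[\nu_{a-1}+1:\nu_a]$. As it has $\nu_a-\nu_{a-1}$ distinct nonzero roots, $w_a=0$. An oriented path has no directed cycle, so all $w_a$ vanish. This holds for every $t$, and therefore $H=0$.

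For each $k$, some maximal minor of the answer map on $\mathcal H_k$ is thus a nonzero polynomial in the entries of the $P_n$. Multiply these $K$ minors and the determinants for all $T$ and $\zeta$. The degree of the product is bounded independently of $q$, so for large $q$ it is nonzero at some choice of the $P_n$. With this choice the code is MDS, and zero answers force $W_k=0$ for every $k$.

Let $\cI$ be the space of answer vectors of databases with $W_k=0$. Condition 1) of Lemma~\ref{lem:mask} follows by linearity. For 2), note that $K\ge2$, so the vectors $f^\zeta(\alpha_n)$ can be prescribed freely subject to $W_k=0$. The matrix $P_n$ has rank $K$ by the MDS property, and $(\zeta^{M-1-i}u^n_\zeta)_{i,\zeta}$ has rank $M$ because $s\ge M$. Hence the $MK$ symbols of node $n$ take all values. Lemma~\ref{lem:mask} applies with
\[
\frac L{Nd}=\frac s{NK}=1-\frac MN+\frac M{NK},\qquad\frac{Nd}L-1=\rho^*.
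\]
With Theorems~\ref{thm:rate} and~\ref{thm:secrecy}, this proves Theorem~\ref{thm:few}.

\section{Conclusion}
We determined how far the SPIR rate $1-\frac MN$ of~\cite{ws} can be raised by choosing a linear MDS code for the database as a whole, when $2\le M<N$ and the field is large. For $2\le K\le M$, the gain is exactly $\frac M{NK}$, and $\rho^*$ is the exact threshold for the secrecy rate. For $K>M$ and enough shared randomness, the gain lies between $\frac{M-1}{NK}$ and $\frac M{NK}$, and for linear schemes it is at most $\frac{M-1}{(N-1)K}+O(K^{-4/3})$. The exact capacity for $K>M$ remains open. Our converses do not cover nonlinear storage codes.

\end{document}
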